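# Triangulation as the Limit of Structural Decompilation in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papantonis and Belle recover a Bayesian network from its compiled sum-product network (SPN) by comparing weights, whereas the best earlier decompiler reads only the structure and returns a triangulated network. We show that no compiler lets a structure-only decompiler avoid triangulation. For every Bayesian network over binary variables, and almost every choice of its tables, each complete and decomposable SPN computing it determines a triangulation of the moral graph with the following property: for almost all weights, no conditioning set separates the ends of any of its edges. The SPN may have any size and may use latent sum nodes. Every triangulation is attained, so the bound is exact for every graph. For arbitrary positive distributions the conclusion can fail, and we prove a square-root bound that is tight up to a constant factor.

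## 1 Introduction

A probabilistic model is easier to trust when its assumptions can be inspected. In a Bayesian network (BN) or a Markov network, a missing edge announces an independence, and the announcement stays true when the parameters are re-estimated. Sum-product networks (SPNs) [17] offer a different guarantee, namely marginals in time linear in the size of the model. *Decompilation* tries to combine the two, by translating an SPN into a graphical model.

Butz et al. [3] showed that the structure of an SPN, compiled by variable elimination in reverse topological order (VErto), reveals the *moral closure* of the original BN. This is a triangulated network that may have many extra edges. Papantonis and Belle [14] remove those edges by testing which sum nodes carry equal weights. They point out that weights hold information that the structure lacks, and they suggest extending their method to learned SPNs, including ones with more general sum nodes.

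This leaves open whether the extra edges are caused by variable elimination or by SPNs themselves. Another compiler could use latent mixtures, share subcircuits, change the variable order between branches, or produce an enormous circuit. Could the structure of its output display the independences of the BN, or at least those of its moral graph?

In this work we answer this question for binary variables and almost all probability tables. We first give short arguments that rule out colliders and settle the case of directed outputs without hidden variables. We then prove our main result: whatever the SPN, the pairs that its structure leaves inseparable contain a whole triangulation of the moral graph. Variable elimination is therefore an optimal compiler for structure-only decompilation, and the improvement achieved in [14] is available only on a null set of weights. Finally, we quantify how much context-specific independence can help.

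Throughout, $\mathbf V$ is a finite set of binary variables $u,v,w,\dots$, and $x,y$ are assignments to all of $\mathbf V$. We write $y^u$ for $y$ with $u$ flipped, $y^{uv}$ for two flips, and so on. All proofs are in the supplementary material that follows the references.

## 2 Background

### 2.1 SPNs

An SPN $\mathcal S$ is a rooted directed acyclic graph (DAG) of sum and product nodes, whose leaves are indicators $\mathbb 1_{v=0}$ or $\mathbb 1_{v=1}$. The *scope* of a node is the set of variables at or below it, and the root has scope $\mathbf V$. All our SPNs are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). We do not assume selectivity, nor the two properties used in [14]: that every sum node represents a variable, and that sum nodes are met in a common order.

We distinguish the structure $\mathcal S$ from its *weights*, which are positive and add up to one at each sum node. We say that $\mathcal S$ *computes* a distribution if it does so for some weights, and that it has *full support* if its distributions are positive. "Almost all" refers to Lebesgue measure.

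An *induced tree* [22] starts at the root, keeping one child of every sum node reached and all children of every product node reached. It has exactly one leaf per variable, so it *agrees* with exactly one assignment.

### 2.2 Graphical Models

We use standard facts from [11]. The *moral graph* of a DAG joins each variable to its parents, and joins any two parents of a common child. The DAG is *morally closed* if such parents are already adjacent. It is an *I-map* of a distribution if all the independences it implies hold, and the distribution is *faithful* to it if no others do.

A graph is *chordal* if every cycle of length at least four has a chord. A *triangulation* of $G$ is a chordal supergraph on the same vertices, and always has a clique of size $\mathrm{tw}(G)+1$, where $\mathrm{tw}$ is treewidth. *Eliminating* a vertex joins its neighbours pairwise and deletes it. The intersection graph of any family of subtrees of a tree is chordal [7].

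Two variables *interact at* $y$ in a positive distribution $P$ if
$$P(y)P(y^{uv})\ne P(y^u)P(y^v).$$
This says that they are dependent when all other variables are fixed as in $y$. The *Markov graph* of $P$ joins the pairs that interact at some $y$.

## 3 Related work

The first translations from SPNs to BNs introduce a latent variable for each sum node [21, 15], and a related translation is used to restructure circuits in [20]. The results of [3, 14] describe what a particular decompiler returns on the output of a particular compiler. They give no lower bound over all compilers, which is our subject.

Chordality has appeared before as the boundary between two model families. It characterizes the discrete Markov networks with rational maximum likelihood estimates [8], and morally closed DAGs are exactly those whose staged trees are balanced [6]. Independences have also been read from the topology of chain event graphs [18]. These results concern models without latent mixtures. Our main theorem allows such mixtures, and assumes only that the SPN computes one nondegenerate distribution of the graphical model.

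Treewidth also gives lower bounds on the *size* of decomposable circuits, for example for monotone formulas of bounded arity and degree [1]. Our bound concerns dependences and holds at every size. We borrow the factorization of an SPN at a node, which is standard in size lower bounds [12], as well as the reading of derivatives as posteriors [5] and Meek's measure-zero argument [13].

## 4 What the Structure of an SPN Can Reveal

### 4.1 Colliders and Directed Decompilations

Call a decompiler *sound* if every conditional independence that its output asserts among the variables of $\mathbf V$ holds in the input distribution. The output may be directed or undirected, and may have hidden variables. Call the decompiler *structural* if its output graph does not depend on the weights. The following graph limits what such a decompiler can say.

**Definition 4.1** *Let $\mathcal S$ have full support. Two variables interact in $\mathcal S$ at $y$ if they do so for some weights. The dependency graph $G(\mathcal S)$ joins the pairs that interact in $\mathcal S$ at some assignment.*

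Evidence can be absorbed into the weights of an SPN. An independence that holds for all weights must therefore survive further conditioning.

**Proposition 4.1** *Let $\mathcal S$ have full support. For almost all weights, variables adjacent in $G(\mathcal S)$ are dependent given every set of other variables, and non-adjacent variables are independent given all the others. For these weights, any DAG on $\mathbf V$ to which the distribution is faithful is morally closed.*

A morally closed DAG can be reoriented, keeping its independences, so that any chosen variable has no parents. Hence no arrow of such a faithful decompilation is determined by the distribution. The same idea shows that the moral closure is optimal for its order.

**Proposition 4.2** *Let $\mathcal S$ have full support, and let every edge of a graph $G$ on $\mathbf V$ interact in $\mathcal S$ at every assignment. Let $\mathcal D$ be a DAG on $\mathbf V$ that is an I-map for all weights. Then the skeleton of $\mathcal D$ contains $G$, and every edge created by eliminating $G$ in a reverse topological order of $\mathcal D$.*

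### 4.2 The Triangulation Bound

The extra edges in Proposition 4.2 could be blamed on the directed output. Indeed, the same argument applies to a Markov network with free potentials, although its own graph describes it with no extra edges. We now show that an SPN behaves differently, because the extra edges are present in $G(\mathcal S)$ itself.

**Definition 4.2** *A pair of variables is stable at $x$ if it interacts in $\mathcal S$ at $x$ and at $x^w$ for every $w\in\mathbf V$.*

The idea is to fix an induced tree agreeing with $x$, and to give each variable a *zone*: the nodes of the tree whose posterior probability of being used changes when the variable is flipped. Zones are subtrees, and variables with overlapping zones interact. This gives a chordal subgraph of $G(\mathcal S)$.

Latent sum nodes create the difficulty. A mixture component may be switched on only when two variables are flipped together, so these variables can interact although their zones lie far apart. For each such stable pair we divide the gap between the two zones. We prove that all gaps can be divided simultaneously without making two non-adjacent variables meet.

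**Theorem 1** *Let $\mathcal S$ have full support, and let $x$ be any assignment. Then $G(\mathcal S)$ has a chordal subgraph containing every pair that is stable at $x$.*

Call a distribution *nondegenerate on $G$* if it is positive and every edge of $G$ interacts in it at every assignment. Any Ising model on $G$ with nonzero couplings is an example.

**Theorem 2** *Let $G$ be a graph on $\mathbf V$.*

1. *If $\mathcal S$ computes a distribution that is nondegenerate on $G$, then $G(\mathcal S)$ contains a triangulation of $G$.*
2. *If $G$ is the moral graph of a DAG $\mathcal B$, then almost all tables for $\mathcal B$ give a distribution that is nondegenerate on $G$.*
3. *For every triangulation $H$ of $G$, some SPN with $G(\mathcal S)=H$ computes exactly the positive distributions that are Markov to $H$. These include all positive distributions that are Markov to $G$.*

The null set in part 2 does not depend on the SPN, so the compiler may inspect the tables before choosing a structure.

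**Corollary 4.1** *For every DAG $\mathcal B$, almost all its tables, and every SPN computing the resulting distribution, there is a triangulation $H$ of the moral graph such that no sound structural decompiler separates the ends of an edge of $H$ by any subset of $\mathbf V$. For almost all weights of that SPN, the same holds for every sound decompiler.*

Thus the least achievable number of inseparable pairs is exactly the number of edges in a minimum triangulation. The least achievable size of a largest pairwise inseparable set is exactly the treewidth of the moral graph plus one.

**Corollary 4.2** *The positive distributions of a Markov network are exactly the distributions computed by some SPN if and only if its graph is chordal. For a BN, the corresponding condition is that it is morally closed.*

**Example:** Consider the BN with paths $X_1\to X_2\to X_3\to X_5$ and $X_1\to X_4\to X_5$. Its moral graph has the chordless cycle $X_1X_2X_3X_4$. The Markov network on this graph keeps both $\{X_1,X_3\}$ and $\{X_2,X_4\}$ separable for all potentials. Now take any SPN computing the BN with nondegenerate tables, and perturb its weights by arbitrarily small noise with a density. With probability one, at least one of these pairs becomes dependent given every conditioning set.

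### 4.3 Context-Specific Independence

Nondegeneracy excludes interactions that vanish in some contexts, which SPNs are designed to exploit. Without it a weaker bound survives.

**Theorem 3** *If $\mathcal S$ has full support and $G(\mathcal S)$ has maximum degree $\Delta$, then*
$$\mathrm{tw}(G(\mathcal S))+1\le \tfrac34(\Delta+2)^2 .$$
*Conversely, for every $k\ge4$ there is an SPN with full support whose Markov graph, for all weights, is the line graph of $K_k$. This graph is not chordal, has $\Delta=2(k-2)$, and has treewidth greater than $\Delta^2/16$.*

The Markov graph of any distribution computed by $\mathcal S$ is a subgraph of $G(\mathcal S)$. If it has treewidth $t$, some variable is therefore inseparable from $\Omega(\sqrt t)$ others for almost all weights, and the exponent cannot be improved.

### 4.4 Discussion and Conclusions

Our results are consistent with [14], since VErto copies each table into many sum nodes and so places the weights in the exceptional null set. They show that exact relations between weights are indispensable. For a nondegenerate distribution, a learning algorithm that aims at a decompilation sparser than every triangulation must impose or detect such relations. No choice of architecture can replace them.

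We have treated exact independence in positive distributions. We do not bound the strength of the extra dependences, and a quantitative version of Theorem 1 would be the natural next step towards a theory of approximate decompilation.

## Supplementary Material

### A Tree polynomials

Let $\mathcal S$ have full support. We write $u\sim v$ for adjacency in $G(\mathcal S)$, and $u\not\sim v$ for distinct non-adjacent variables.

Insert a unary product node on every edge leaving a sum node, and split products so that each has at most two children. This changes no distribution. Every edge now has a *minor end*, such that each induced tree containing that end contains the edge. It is the parent if the parent is a product, and the child otherwise.

Give each node $c$ an indeterminate $t_c$, and put
$$f_y=\sum_{T\text{ agreeing with }y}\ \prod_{c\in T}t_c,\qquad f_y^c=t_c\frac{\partial f_y}{\partial t_c},\qquad q_c(y)=\frac{f_y^c}{f_y}.$$
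Each $f_y$ is a nonzero multilinear polynomial, and $f_y^c$ sums over the trees containing $c$. All equalities below are identities in the field $\mathbb Q(t)$.

The distributions computed by $\mathcal S$ are exactly those proportional to $y\mapsto f_y(t)$ for positive $t$. In one direction, place each weight on the child of its edge and set all other $t_c$ to 1. In the other, weight each child of a sum in proportion to the total mass of the trees rooted at that child, as in [16].

A conditional independence is a finite set of polynomial equations. If they are identities in $t$, it holds for all weights. Otherwise it fails for some weights, and hence for almost all. In particular, $u,v$ interact in $\mathcal S$ at $y$ if and only if $f_yf_{y^{uv}}\neq f_{y^u}f_{y^v}$.

The *sides* of a sum node or leaf are its scope and the complement of its scope. The sides of a product node are the scopes of its children and the complement of its own scope. A node *separates* $u$ and $v$ if they lie on different sides. For a node of an induced tree, this means that it lies on the path between their leaves, ends included.

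The branches at $c$ of a tree containing $c$ can be chosen independently. Therefore
$$f_y^c=t_c\prod_{\text{sides }A}\varphi_{c,A}(y_A),\tag{1}$$
where $\varphi_{c,A}$ sums over the choices of the corresponding branch. For a leaf, the factor of its own variable is its indicator. If $c$ separates $u$ and $v$, it follows that
$$f^c_y\,f^c_{y^{uv}}=f^c_{y^u}\,f^c_{y^v}.\tag{2}$$

Say that $u$ *moves $c$ at $y$* if $q_c(y^u)\ne q_c(y)$. This is the same as moving $c$ at $y^u$.

**Lemma A.1** *Let $u\not\sim v$, let $c,c'$ be the ends of an edge, and put $Q=(q_c,q_{c'})$. For every $y$, the multisets $\{Q(y),Q(y^{uv})\}$ and $\{Q(y^u),Q(y^v)\}$ are equal. In particular, if $u$ moves $c$ or $c'$ at $y$, then $v$ moves neither at $y$.*

*Proof.* Let $c$ be the minor end. Multiply $t_{c'}$ by $1+s'$ and $t_c$ by $(1+s+s')/(1+s')$, for new indeterminates $s,s'$. This multiplies $f_y$ by $L_y=1+sq_c(y)+s'q_{c'}(y)$. Since $u\not\sim v$, we get $L_yL_{y^{uv}}=L_{y^u}L_{y^v}$. Each factor has degree at most one and constant term 1, so unique factorization in $\mathbb Q(t)[s,s']$ gives the claim. ∎

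**Lemma A.2** *Suppose that $u,v$ interact in $\mathcal S$ at $y$, that $c$ separates them, and that $q_c(y)$ and $q_c(y^v)$ are nonzero. Then $u$ moves $c$ at $y$ or at $y^v$.*

*Proof.* Otherwise $q_c(y)q_c(y^{uv})=q_c(y^u)q_c(y^v)\ne0$. Dividing (2) by this equation gives $f_yf_{y^{uv}}=f_{y^u}f_{y^v}$. ∎

### B Proofs for Section 4.1

**Proof of Proposition 4.1.** Outside a null set of weights, the only independences that hold are identities in $t$. Suppose $u\perp v\mid\mathbf Z$ is such an identity, and fix $y$. For each variable outside $\mathbf Z\cup\{u,v\}$, set to zero the indeterminates of its leaves that disagree with $y$. The equation for $\mathbf Z=y_{\mathbf Z}$ becomes $f_yf_{y^{uv}}=f_{y^u}f_{y^v}$. As $y$ was arbitrary, $u\not\sim v$. The claim about non-adjacent variables holds by definition.

Two non-adjacent parents of a common child are d-separated by some set, but not by the set of all other variables. A faithful DAG therefore has no such parents. ∎

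**Proof of Proposition 4.2.** Sum the variables out of $f$ in reverse topological order, and eliminate them from $G$ in parallel. We claim that every edge of the current graph interacts in the current marginal at every assignment. This holds initially.

Let $z$ be summed out next. Take two other remaining variables $u,v$, and fix the rest. Let $M_0,M_1$ be the $2\times2$ tables over $u,v$ for $z=0,1$. Suppose that $u,v$ do not interact after the summation, so $\det(M_0+M_1)=0$. Multiplying the indeterminates of the leaves $\mathbb 1_{z=1}$ by $\tau$ gives $\det(M_0+\tau M_1)=0$ identically in $\tau$.

Hence each $M_i$ has rank one, so $uv$ is not a current edge. Writing $M_i=\alpha_i\beta_i^{\top}$, we obtain $\det(\alpha_0,\alpha_1)\det(\beta_0,\beta_1)=0$. So $uz$ or $vz$ is not a current edge either, and $uv$ is not an edge of the next graph. This proves the claim.

Since $\mathcal D$ is an I-map, $z$ interacts in the current marginal only with its parents. All its current neighbours are therefore parents. ∎

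### C Proof of Theorem 1

Fix an induced tree $T$ agreeing with $x$, and let $\ell_u$ be its leaf for $u$. All nodes and paths in this section are in $T$, so $q_c(x)\ne0$. "Stable" means stable at $x$. Put $r_u=f_{x^u}/f_x$, and let the zone $Z_u$ be the set of nodes that $u$ moves at $x$. By Lemma A.1, variables whose zones meet are adjacent.

Let $\pi_c$ be the unique irreducible factor of $f_x$ containing $t_c$. Then
$$q_c(y)=q_c(x)\iff f_y/f_x\text{ is free of }t_c\iff \pi_c\mid f_y.\tag{3}$$
The first equivalence holds because $q_c(y)-q_c(x)$ is $t_c$ times the logarithmic derivative of $f_y/f_x$ in $t_c$. For the second, if $\pi_c\mid f_y$, then $f_y/\pi_c$ and $f_x/\pi_c$ are free of $t_c$ by multilinearity. Otherwise $\pi_c$ survives in the reduced denominator.

**Lemma C.1** *Each $Z_u$ is a subtree containing $\ell_u$. Moreover, if $Z_v\cap Z_w=\emptyset$, then:*

*(a) some node on the path from $\ell_v$ to $\ell_w$ lies in neither zone;*

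*(b) $w$ moves every $c\in Z_w$ at $x^v$;*

*(c) $q_c(x^{vw})\neq0$ for every $c\notin Z_v\cup Z_w$.*

*Proof.* We have $\ell_u\in Z_u$ because $q_{\ell_u}(x^u)=0$. Suppose $c\notin Z_u$ lies strictly between $\ell_u$ and a node $b$. By (1),
$$r_u=f^c_{x^u}/f^c_x=\varphi_{c,A}(x^u_A)/\varphi_{c,A}(x_A),$$
where $A$ is the side containing $u$. The indeterminate $t_b$ occurs in the factor of another side, and that factor is common to $f_x^c$ and $f^c_{x^u}$. By multilinearity $r_u$ is free of $t_b$, so $b\notin Z_u$. Thus $Z_u$ is connected.

(a) Otherwise some edge $cc'$ of the path has $c\in Z_v$ and $c'\in Z_w$. By symmetry, let $c$ be its minor end. Then $f_y^c$ and $f_y^{c'}$ share the factor that sums over the part of the tree on the $c'$ side of the edge, and their other factors do not depend on $y_w$. Since $c\notin Z_w$, we get $f^{c'}_{x^w}/f^{c'}_x=f^c_{x^w}/f^c_x=r_w$. This contradicts $c'\in Z_w$.

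Let $d$ be a node given by (a). Then (2) yields
$$f^d_{x^{vw}}=f^d_x\,r_v\,r_w.\tag{4}$$

(b) Suppose not. As $c\notin Z_v$, we have $q_c(x^{vw})=q_c(x^v)=q_c(x)$. By (3), $\pi_c$ divides $f_{x^{vw}}$ but not $f_{x^w}$. Since $\pi_d$ does divide $f_{x^w}$, we have $\pi_c\ne\pi_d$. So $\pi_c$ is free of $t_d$ and divides $f^d_{x^{vw}}$. Rewrite (4) as
$$f^d_{x^{vw}}\,f_x^2=f_x^d\,f_{x^v}\,f_{x^w}.$$
The left side is divisible by $\pi_c^3$. On the right, $\pi_c$ divides each of the first two nonzero multilinear factors at most once, and does not divide the third. This is a contradiction.

(c) The polynomial $f_x^d$ contains the monomial of $T$, so it involves $t_c$, while $r_v$ and $r_w$ do not. By (4), some tree agreeing with $x^{vw}$ contains $c$. ∎

For a stable pair $uv$ with disjoint zones, the *gap* $\Gamma_{uv}$ consists of the nodes on the path from $\ell_u$ to $\ell_v$ that lie in neither zone. It is a nonempty subpath. For $c\in\Gamma_{uv}$ we have $q_c(x)=q_c(x^u)=q_c(x^v)\neq0$, so Lemma A.2 gives
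$$u\text{ moves }c\text{ at }x^v,\qquad v\text{ moves }c\text{ at }x^u.\tag{5}$$

**Lemma C.2** *If $c\in\Gamma_{uv}\cap\Gamma_{u'v'}$ and $u\not\sim u'$, then the four variables are distinct, $q_c(x^{vv'})=0$, and $Z_v$ meets $Z_{v'}$.*

*Proof.* Stable pairs are adjacent, so $u\ne v'$ and $u'\ne v$. By (5) and Lemma A.1, $u'$ does not move $c$ at $x^v$, and $u$ does not move $c$ at $x^{v'}$. In particular $v\ne v'$.

Suppose $q_c(x^{vv'})\ne0$. Apply Lemma A.2 to $uv$ at $x^{v'}$ and to $u'v'$ at $x^v$. Both $u$ and $u'$ then move $c$ at $x^{vv'}$, contradicting Lemma A.1. So $q_c(x^{vv'})=0$, and the zones meet by Lemma C.1(c). ∎

Call $c\in\Gamma_{uv}$ *barred to $u$* if one of the following holds:

- **Type 1** $c\in Z_w$ for some $w\not\sim u$.
- **Type 2** $c\in\Gamma_{u'v'}$ for some stable pair with $u'\not\sim u$, and the node of the subtree $Z_v\cup Z_{v'}$ closest to $c$ lies in $Z_v$.

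Being barred to $v$ is defined symmetrically.

**Lemma C.3** *If $c\in\Gamma_{uv}$ is barred to $u$, so is every node of $\Gamma_{uv}$ between $c$ and $Z_v$. In Type 1, $Z_w$ meets $Z_v$ and contains all these nodes.*

*Proof.* In Type 1, (5) and Lemma A.1 show that $w$ does not move $c$ at $x^v$. By Lemma C.1(b), $Z_w$ meets $Z_v$. Being connected, it contains the path from $c$ to $Z_v$.

In Type 2, let $z\in Z_v$ be the closest node. The paths from $c$ to $\ell_v$ and to $\ell_{v'}$ coincide up to $z$. Their nodes before $z$ lie in both gaps, and have the same closest node $z$. ∎

**Lemma C.4** *No node $c\in\Gamma_{uv}$ is barred to both $u$ and $v$.*

*Proof.* Up to symmetry there are three cases.

*Both of Type 2.* By Lemma C.2, there are gaps $\Gamma_{u'v'}$ and $\Gamma_{u''v''}$ through $c$ such that $v''\not\sim v$ and $q_c(x^{vv'})=q_c(x^{uu''})=0$. Flipping just one of $u,u'',v,v'$ leaves $q_c$ nonzero. So by (1), $v,v'$ lie on one side of $c$ and $u,u''$ lie on one side. These sides differ, since $c$ separates $u$ and $v$.

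Again by (1), $q_c$ is nonzero at $x^{v'}$ and at $x^{v'u''}$, and flipping $v$ at either point makes it zero. So $v$ moves $c$ at both points. By Lemma A.2, $v''$ moves $c$ at one of them, contradicting Lemma A.1.

*Type 2 for $u$, Type 1 for $v$.* Here $q_c(x^{vv'})=0$, and $c\in Z_w$ for some $w\not\sim v$. As $v$ moves $c$ at $x^{v'}$, the variable $w$ does not. By Lemma C.1(b), $Z_w$ meets $Z_{v'}$. It therefore contains the node of $Z_v\cup Z_{v'}$ closest to $c$, which lies in $Z_v$. This gives $w\sim v$, a contradiction.

*Both of Type 1.* Here $c\in Z_w\cap Z_{w'}$, with $w\not\sim u$ and $w'\not\sim v$. Lemma C.3 gives $w\sim v$, so $w\neq w'$. Replace $c$ by the first node of $Z_w$ on the path from $\ell_u$ to $\ell_v$. It lies in the gap because $Z_w$ misses $Z_u$, and it lies in $Z_{w'}$ by Lemma C.3. Let $b\notin Z_w$ be its predecessor on the path, and put $\alpha=q_c(x)$.

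We use Lemma A.1 repeatedly, first at $c$:

- Since $v$ moves $c$ at $x^u$, we have $q_c(x^{uw'})=q_c(x^u)=\alpha$.
- As $q_c(x^{w'})\ne\alpha$, the variable $u$ moves $c$ at $x^{uw'}$. So $q_c(x^{uww'})=\alpha$.
- Since $w$ moves $c$ at $x^w$, we have $q_c(x^{uw})=q_c(x^w)\ne\alpha$.

Thus $w'$ moves $c$ at $x^{uw}$. Also $w$ moves $c$ at $x^w$, and $u$ moves $c$ at $x^{uv}$. Applying Lemma A.1 to the edge $bc$ at these three points, and using $b\notin Z_w$, we get
$$q_b(x)=q_b(x^w)=q_b(x^{uw})=q_b(x^{uvw})=q_b(x^{uv}).$$
Since $w$ and $w'$ move $c$ at $x$, we also have $q_b(x^u)=q_b(x^v)=q_b(x)$. But $b$ separates $u$ and $v$, so this contradicts Lemma A.2. ∎

**Dividing the gaps.** Name the ends of each gap $u$ and $v$ in either order. Give the nodes barred to $u$ to $v$, and the remaining nodes to $u$. By Lemma C.4, no variable receives a node barred to it. Let $Y_u$ be $Z_u$ together with all nodes given to $u$. By Lemma C.3, it is a subtree.

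*If $Y_u$ and $Y_{u'}$ share a node $c$ and $u\ne u'$, then $u\sim u'$.* Suppose $u\not\sim u'$. Then $c$ is not in both zones. If it is in one of them, it is barred to the other variable by Type 1. Otherwise it was given to them from gaps $\Gamma_{uv}$ and $\Gamma_{u'v'}$. The node of $Z_v\cup Z_{v'}$ closest to $c$ lies in $Z_v$ or in $Z_{v'}$, so $c$ is barred to $u$ or to $u'$ by Type 2. Each case is a contradiction.

For a stable pair $uv$, the set $Y_u\cup Y_v$ covers the path from $\ell_u$ to $\ell_v$. If $Y_u$ and $Y_v$ are disjoint, there is a unique edge $cc'$ with $c\in Y_u$ and $c'\in Y_v$. We then say that $(u,v)$ *straddles* $(c,c')$.

**Lemma C.5** *If $(u_1,v_1)$ and $(u_2,v_2)$ straddle $(c,c')$, then $u_1\sim v_2$.*

*Proof.* Suppose not. Then the four variables are distinct. By symmetry, let $c$ be the minor end. The node $c'$ separates each $u_i$ from each $v_j$.

We have $q_{c'}(x^{u_2})\neq0$, since $c'\notin Z_{u_2}$. We have $q_{c'}(x^{v_1})\ne0$, since $c\notin Z_{v_1}$ and every tree containing $c$ contains $c'$. By (2), $q_{c'}(x^{u_2v_1})\neq0$ too.

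Now $u_1$ does not move $c'$ at $x$. Applying Lemmas A.2 and A.1 alternately gives:

- $u_1$ moves $c'$ at $x^{v_1}$, so $v_2$ does not;
- $v_2$ moves $c'$ at $x^{u_2v_1}$, so $u_1$ does not;
- $u_1$ moves $c'$ at $x^{u_2}$, so $v_2$ does not;
- $v_2$ moves $c'$ at $x$.

Thus $c'\in Z_{v_2}$, but $v_2$ does not move $c'$ at $x^{u_2}$. Since $Z_{u_2}\cap Z_{v_2}=\emptyset$, this contradicts Lemma C.1(b). ∎

Finally, subdivide every edge $cc'$ of $T$ by a new node. Add this node to $Y_w$ if $c,c'\in Y_w$, or if $w$ belongs to a pair straddling the edge. The enlarged sets are subtrees, and the two subtrees of every stable pair now meet. Two variables sharing a new node either already shared $c$ or $c'$, or are adjacent by Lemma C.5. The intersection graph is therefore a chordal subgraph of $G(\mathcal S)$ containing all stable pairs. ∎

### D Proofs of Theorem 2 and its corollaries

**Part 1.** The SPN has full support, and every edge of $G$ is stable at every assignment. Apply Theorem 1.

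**Part 2.** Let $uv$ be an edge of the moral graph, and choose $z$ such that $u$ and $v$ lie among $z$ and its parents. Give $z$ the table $(2+(-1)^\sigma)/4$, where $\sigma$ is the sum of the values of the variables in the set $\{u,v,z\}$. Make all other tables uniform. Then $u,v$ interact at every $y$.

Hence each $P(y)P(y^{uv})-P(y^u)P(y^v)$ is a nonzero polynomial in the table entries. There are finitely many of these, so almost all tables are positive and avoid their zeros.

**Part 3.** Order $\mathbf V$ so that the earlier neighbours $\mathrm{Pa}(v)$ of each $v$ form a clique of $H$. If $\mathrm{Pa}(v)\ne\emptyset$, attach $v$ below its latest member $p$. This gives a forest with $\mathrm{Pa}(v)\subseteq \mathrm{Pa}(p)\cup\{p\}$. For each assignment $a$ to $\mathrm{Pa}(v)$, create the node
$$S_{v,a}=\sum_{b\in\{0,1\}}\theta_{v=b\mid a}\ \mathbb 1_{v=b}\prod_{w\text{ attached below }v}S_{w,(a,b)|_{\mathrm{Pa}(w)}},$$
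and multiply the nodes of the parentless variables at the root.

This is the usual variable elimination circuit. It is complete and decomposable, and its weights are the tables of a morally closed DAG with skeleton $H$. It therefore computes exactly the positive distributions Markov to $H$, and $G(\mathcal S)=H$. ∎

**Proof of Corollary 4.1.** Combine parts 1 and 2 with Proposition 4.1. A structural decompiler has the same output for all weights, so it can assert only independences that hold for all of them. ∎

**Proof of Corollary 4.2.** Sufficiency follows from part 3, since a morally closed DAG has the same distributions as its chordal skeleton.

If $\mathcal S$ computes exactly the positive distributions Markov to $G$, then $G(\mathcal S)=G$. By part 1, applied to an Ising model, $G$ contains a triangulation of itself and is chordal. For a BN, Proposition 4.1 places $G(\mathcal S)$ inside its skeleton, while part 2 places the moral graph inside $G(\mathcal S)$. ∎

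### E Proof of Theorem 3

**The bound.** Put $G=G(\mathcal S)$. We may assume that $G$ has an edge. We use the following result on maximum matching width [19, 10]: if the vertices of $G$ are the leaves of a tree of maximum degree three, then some tree edge splits them into two sets joined by a matching of size at least $(\mathrm{tw}(G)+1)/3$.

Apply this to an induced tree, after discarding any chain of unary nodes at its root. We obtain a node $c$ with such a matching between its scope and the other variables. It suffices to cover all edges of $G$ crossing this cut by at most $(\Delta+2)^2/4$ vertices. We adapt the maximal-monomial argument of Nisan and Smolensky (see [2]).

The function $q_c$ is not identically zero, and by Lemma A.2 it is not constant. Write the indicator $\chi$ of each of its level sets as a multilinear polynomial in $y$. For $u\not\sim v$, Lemma A.1 gives
$$\chi(y)+\chi(y^{uv})=\chi(y^u)+\chi(y^v).\tag{6}$$
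So the variables of every monomial form a clique of $G$.

Let $M\neq\emptyset$ be the variable set of a monomial of largest degree among all these indicators. Fixing the variables outside $M$ does not change its coefficient. Hence $q_c$ is nonconstant on every subcube obtained in this way. Let $N$ consist of $M$ and its neighbours, so that
$$|N|\le|M|(\Delta+2-|M|)\le(\Delta+2)^2/4.$$

No $u\notin N$ moves $c$ at any $y$. Otherwise the indicator of the level set of $y$ has $\chi(y)-\chi(y^u)=1$. By (6), this difference is unchanged by flips in $M$. So $\chi=1$ on the whole subcube through $y$, and $q_c$ is constant there, a contradiction.

Now suppose that a crossing edge $uv$ avoids $N$, and let it interact at $y$. Since $u$ has no neighbour in $M$, the ratios $f_{y^u}/f_y$ and $f_{y^{uv}}/f_{y^v}$ are unchanged by flips in $M$. We may therefore choose $y$ with $q_c(y)\ne0$. Neither $u$ nor $v$ ever moves $c$, which contradicts Lemma A.2. So $N$ covers the crossing edges.

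**The example.** We use the sink function of [4]. Take one variable for each edge $e$ of $K_k$, giving its orientation, and one sum node $p_e$ over its two indicators. Sharing these nodes, let the root be
$$w_0\prod_e p_e+\sum_{i=1}^k w_i\prod_{e\ni i}\mathbb 1_{e\text{ points to }i}\prod_{e\not\ni i}p_e .$$
This SPN is complete and decomposable, and has full support. A tournament has at most one sink, so
$$P(y)=w_0\prod_ep_e(y_e)\prod_{i}(1+\lambda_i)^{\mathbb 1[i\text{ is a sink}]},\qquad \lambda_i=\frac{w_i}{w_0\prod_{e\ni i}p_e(\text{towards }i)}>0.$$

Disjoint edges of $K_k$ share no factor and never interact. Two edges at $i$ share exactly one factor, and interact when all other edges at $i$ point to $i$. So the Markov graph is the line graph of $K_k$ for all weights.

This graph has degree $\Delta=2(k-2)$ and contains the chordless cycle $12,23,34,41$. By [9, Theorem 1], its treewidth is $\lfloor (k-1)^2/4\rfloor+k-2$, which exceeds $\Delta^2/16$. ∎
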